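# When Can Least Squares Replace a Treatment Effect Oracle in Contextual Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit learner with $N$ candidate treatment effect models, one of them correct, attains regret $O(\sqrt{T\log N})$ if it can minimize the $R$-loss over them. We ask whether weighted least squares over the same models can do as well. The answer depends on how effects are normalized, a choice that has no bearing on decisions. Without a normalization, the optimal oracle-efficient regret is $\Theta(T^{3/4}(\log N)^{1/4})$. With four or more actions it is $\Theta(T^{3/5}(\log N)^{2/5})$ under *every* Lipschitz normalization, including effects relative to a control, centered effects and advantages. Four is the exact threshold: the rate $\Theta(\sqrt{T\log N})$ is attained by every normalization of two actions and by the median of three. The upper bounds use $T$ oracle calls, and the lower bounds allow $N^{\Omega(1)}$.

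## 1 INTRODUCTION

Carranza, Krishnamurthy and Athey (2023) reduce contextual bandits to heterogeneous treatment effect estimation. They write the mean reward as $f^*(x,a)=g^*(x,a)+h^*(x)$, model only $g^*$, and fit it with an oracle that minimizes the $R$-loss of Nie and Wager (2021). The confounder $h^*$ can then be arbitrary at no cost in regret.

This changes the computational primitive. Least squares looks at one action at a time, whereas the $R$-loss couples the predictions for different actions. Is the new primitive needed? A learner holding only a regression routine could still reweight, construct pseudo-outcomes, refit residuals and aggregate many fits.

The question depends on a feature of the decomposition that Carranza et al. point out: it is not unique. In practice one fixes it by a *normalization*, such as setting the effect of a control action, the mean effect or the largest effect to zero. The $R$-loss ignores this choice, but least squares does not. We determine the best regret attainable with a weighted least squares oracle, up to constant factors:

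| Normalization | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| None | $3/4$ | $3/4$ | $3/4$ |
| Control, mean or maximum | $1/2$ | $3/5$ | $3/5$ |
| Best possible | $1/2$ | $1/2$ (median) | $3/5$ |

Here $K$ is the number of actions, and an entry $\alpha$ means regret $\Theta(T^\alpha(\log N)^{1-\alpha})$. An $R$-loss oracle gives $\alpha=1/2$ throughout. Hence from four actions on, no normalization and no way of combining regressions can replace it.

### 1.1 Related Work

**Contextual Bandits.** Regression oracles give $\sqrt T$ regret when the reward itself is realizable (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022; Qin and Zhang, 2026). Treating the confounder as misspecification adds a term linear in $T$ (Foster et al., 2020; Krishnamurthy et al., 2021). Greenewald et al. (2017) and Krishnamurthy et al. (2018) allow arbitrary confounders for linear effects. We use the inverse gap weighting of Abe and Long (1999) and the epoch structure of Simchi-Levi and Xu. Like Qin and Zhang, we analyze exploration one context at a time. The exponent $3/4$ is familiar as the statistical rate for dimension-free linear classes (Abe and Long, 1999; Foster and Rakhlin, 2020). Here it arises for computational reasons.

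**Heterogeneous Treatment Effect Estimation.** Many meta-learners end in a least squares fit (Künzel et al., 2019; Kennedy, 2023). For linear normalizations, uniform exploration followed by regression on pseudo-outcomes gives regret $T^{2/3}$, which we improve. Carranza et al. argue informally, for two actions, that most such estimators deteriorate as propensities vanish. Lee et al. (2026) compare the statistical guarantees of pointwise regression and regression on reward differences. Our lower bounds cover all algorithms that reach the class through regression. The usual normalizations appear in Robins (2004), Murphy (2003) and Wang et al. (2016). Our estimator is a variant of $Q$-aggregation (Dai et al., 2012).

**Oracle Lower Bounds.** Hazan and Koren (2016) prove black-box lower bounds for online learning with optimization oracles. Golowich et al. (2024) and Rohatgi and Foster (2025) study which regression oracles suffice for reinforcement learning. Our hard instances use moment matching, as statistical query lower bounds do (Diakonikolas et al., 2017). To our knowledge, the two oracles considered here have not been separated before.

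## 2 PRELIMINARIES

**Learning Setting.** In each of $T\ge 2$ rounds, a pair $(x_t,r_t)\in\mathcal X\times[0,1]^K$ is drawn independently from a fixed distribution. The learner sees $x_t$, plays $a_t\in[K]$ and observes $r_t(a_t)$. With $f^*(x,a)=\mathbb E[r(a)\mid x]$, its expected regret is
$$\mathbb E\sum_{t=1}^T\Big(\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big).$$

**Reward Decomposition.** The class $\mathcal G$ contains at most $N\ge2$ functions $g:\mathcal X\to[-1,1]^K$. We assume that $f^*(x,a)=g^*(x,a)+h^*(x)$ for some $g^*\in\mathcal G$ and an unrestricted $h^*$.

A *normalization* is a map $\phi:\mathbb R^K\to\mathbb R$ that is $L$-Lipschitz in the sup norm and satisfies
$$\phi(0)=0,\qquad \phi(v+c\mathbf 1)=\phi(v)+c.$$
The class is *$\phi$-normalized* if $\phi(g(x))=0$ for all $g\in\mathcal G$ and all $x$. Examples of $\phi$ include a fixed coordinate, the mean, the maximum, any order statistic and $\log(K^{-1}\sum_ae^{v_a})$. We assume neither symmetry nor monotonicity. Write $\mathsf n(v)=v-\phi(v)\mathbf 1$.

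**Additional Notation.** Let $\Lambda=\log(NT)$, and let $e_a$ be the $a$th unit vector. For an action kernel $p$, put $w_a(x)=p_a(x)(1-p_a(x))$ and
$$\mathcal E_p(g)=\mathbb E_x\operatorname{Var}_{a\sim p(x)}\big(g(x,a)-g^*(x,a)\big),\qquad \|u\|_p^2=\mathbb E_x\sum_aw_a(x)u(x,a)^2 .$$
The first quantity is the excess $R$-loss risk (Carranza et al., 2023, Proposition 1). Since $\operatorname{Var}_p(u)=\sum_{a<b}p_ap_b(u_a-u_b)^2$, we have $\mathcal E_p(g)\le2\|g-g^*\|_p^2$.

## 3 LEAST SQUARES ORACLE

A query is a finite list $(x_i,a_i,w_i,y_i)$ with weights $w_i\ge0$ and real labels $y_i$. The oracle returns an element of
$$\operatorname*{arg\,min}_{g\in\mathcal G}\ \sum_iw_i\big(g(x_i,a_i)-y_i\big)^2 .$$
The learner may evaluate returned functions anywhere and has unlimited computation. It knows $\mathcal X,T,K,N$ and $\phi$, but has no other access to $\mathcal G$.

### 3.1 What the Oracle Can Do

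Take $n$ independent observations $(x_i,a_i,r_i)$ collected with a kernel $0<p_a<1$. Define
$$Z_i(g)=\langle e_{a_i}-p(x_i),g(x_i)\rangle,\qquad \widehat{\mathcal R}(g)=\frac1n\sum_i(r_i-Z_i(g))^2,$$
and let $\|\cdot\|_n$ be the empirical version of $\|\cdot\|_p$.

Fix an *anchor* $g_0:\mathcal X\to[-1,1]^K$, a number $\kappa\ge\Lambda/n$ and a *radius* $\rho\ge\sqrt\kappa$. For a distribution $\nu$ on $\mathcal G$ with mean $\bar g_\nu$, let
$$\mathcal J(\nu)=\widehat{\mathcal R}(\bar g_\nu)+\lambda\,\mathbb E_{g\sim\nu}\|g-g_0\|_n^2,\qquad\lambda=\sqrt\kappa/\rho. \tag{1}$$
Each Frank–Wolfe step for $\mathcal J$ is one oracle call. The *anchored fit* is the mean $\hat g$ of the mixture obtained after $n$ calls.

**Proposition 1.** *There is a universal $C_0\ge1$ such that, if $\|g^*-g_0\|_p\le\rho$, then $\mathcal E_p(\hat g)\le C_0\rho\sqrt\kappa$ with probability at least $1-T^{-2}$.*

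The radius measures distance in levels as well as in differences. This is where the normalization enters.

### 3.2 What the Oracle Cannot See

Call a polynomial $F(v)=\beta_0+\sum_a(\alpha_av_a^2+\beta_av_a)$ with all $\alpha_a\ge0$ a *test*. Every query minimizes a sum $\sum_xF_x(g(x))$ of tests. Let
$$\mathcal V=\{v:\phi(v)=0,\ \max_av_a-\min_av_a<r_0\},\qquad r_0=1/(8L).$$
This set is connected, contains $0$ and lies in $[-1/8,1/8]^K$.

We say that a pair of actions $\{a,b\}$ is *masked* if every test that is nonnegative on $\mathcal V$ and zero on the ties $\mathcal V\cap\{v_a=v_b\}$ is zero on all of $\mathcal V$. The $R$-loss contains the penalty $(v_a-v_b)^2$. Masking says that no test can imitate it.

For the median of three, $v_a=v_b$ forces $v_a=v_b=0$. The test $v_a^2+v_b^2$ then shows that no pair is masked. With four actions, vectors of the form $(s,s,t,t)$ defeat this device. The next result shows that no other device works.

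**Proposition 2.** *For every normalization $\phi$ of four actions, either $\phi$ or $\psi(v_1,v_2,v_3)=\phi(v_1,v_2,v_3,v_3)$ has a masked pair. For three actions, the maximum and every linear normalization have a masked pair.*

## 4 ALGORITHM

**Algorithm 1 (Anchored Inverse Gap Weighting).** Set $b_1\equiv0$ and $\hat g_1\equiv0$. Epoch $m=1,2,\dots$ lasts $2^m\lceil\Lambda\rceil$ rounds and proceeds as follows.

1. Choose an anchor $g_{0,m}$ and a radius $\rho_m\ge2^{-m/2}$. Set $\gamma_m=\sqrt{K2^{m/2}/(C_0\rho_m)}$.
2. Play the kernel $p_m$ that gives action $a$ probability $1/(K+\gamma_mb_m(x,a))$, except that one minimizer of $b_m(x,\cdot)$ receives all the remaining mass.
3. Let $\hat g_{m+1}$ be the anchored fit to this epoch's data, with $\kappa=2^{-m}$.
4. Compute the gaps $\hat d_{m+1}(x,a)=\max_c\hat g_{m+1}(x,c)-\hat g_{m+1}(x,a)$, and set $b_{m+1}=(b_m+\hat d_{m+1})/2$.

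The algorithm makes at most $T$ oracle calls. Averaging the gaps keeps sampling probabilities from rising abruptly between epochs.

**Choice of Anchors.** Below, "clip" projects each coordinate onto $[-1,1]$, and $A$ is a large constant.

- **Rule (a), no normalization.** Use $g_{0,m}=0$ and $\rho_m=1$.
- **Rule (b), any normalization.** First run $j_0=\lceil\frac35\log_2(T/\Lambda)\rceil$ epochs with the uniform kernel and the anchors of rule (c). Then restart the algorithm with the fixed anchor $\operatorname{clip}\mathsf n(\hat g_{j_0+1})$ from the warm-up and with $\rho_m=\max(A2^{-j_0/2},2^{-m/2})$.
- **Rule (c), two actions or the median of three.** Use $g_{0,m}=\operatorname{clip}\mathsf n(\hat g_m)$ and $\rho_m=A2^{-m/2}$.

## 5 MAIN RESULTS

Let $\mathfrak R$ be the minimax expected regret of learners that make at most $Q$ oracle calls. The worst case is over context spaces, distributions, classes and tie-breaking rules. Let $\mathfrak R_\phi$ be the same quantity for $\phi$-normalized classes.

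**Theorem 1.** *Fix $K\ge2$ and $\phi$. There are $c,C>0$ such that the following hold whenever $T\ge C$, $T^C\le N\le e^T$ and $T\le Q\le N^c$. All constants depend only on $K$ and $\phi$.*

*(a) $\mathfrak R=\Theta\big(T^{3/4}(\log N)^{1/4}\big)$.*

*(b) $\mathfrak R_\phi=\Theta\big(T^{3/5}(\log N)^{2/5}\big)$ if $K\ge4$. The same holds if $K=3$ and $\phi$ has a masked pair, in particular if $\phi$ is linear or the maximum.*

*(c) $\mathfrak R_\phi=\Theta\big(\sqrt{T\log N}\big)$ if $K=2$, or if $K=3$ and $\phi$ is the median.*

Appendix B proves the upper bounds and Appendix C the lower bounds.

The exponent in (b) reflects a trade-off. Ignoring logarithms, an anchor of accuracy $\rho$ gives regret $T^{3/4}\rho^{1/2}$. Obtaining that anchor takes about $\rho^{-2}$ plays of actions that may be clearly bad, because they determine the level of $g^*$. The two costs balance at $T^{3/5}$.

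**Example 1 (Two treatments and a control).** Let $g(x,3)=0$, with both treatments much better than the control. Suppose that at a fraction $q$ of contexts, both true effects share a random perturbation $(\xi,\xi)$. Without playing the control, the learner cannot distinguish this from the confounder. Now add decoy models perturbed by $(\xi,\xi')$, where $\xi'$ is an independent copy of $\xi$. Every test has the same mean on a decoy as on the truth, but the decoys fluctuate more in the direction $v_1-v_2$. Some decoy therefore beats the truth on any query built from too little data. The $R$-loss is not fooled, because it charges the decoys for $(\xi-\xi')^2$.

**Limitations.** The lower bounds are black-box results for worst-case finite classes. For a convex class, Frank–Wolfe with small $\lambda$ in (1) minimizes the $R$-loss to any accuracy, so no separation is possible. Our upper bounds call the oracle on constructed labels, so they need an optimization oracle rather than only a guarantee for well-specified regression. We do not optimize the dependence on $K$ and $L$. We also do not classify the three-action normalizations without a masked pair, other than the median. Their exponents lie between $1/2$ and $3/5$.

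## 6 CONCLUSION

With four or more actions, an $R$-loss oracle yields polynomially smaller regret than any efficient use of least squares, however effects are normalized. Normalizing still helps, since it lowers the exponent from $3/4$ to $3/5$. With two actions, or with the median of three, it removes the gap entirely.

## A ANCHORED FITS AND MASKED PAIRS

### A.1 Proof of Proposition 1

In this proof, $C$ denotes universal constants.

**Optimization.** At the current mixture $\nu$, the Frank–Wolfe step minimizes
$$\lambda\|g-g_0\|_n^2-\frac2n\sum_i\big(r_i-Z_i(\bar g_\nu)\big)Z_i(g)$$
over $g\in\mathcal G$. Completing squares turns this into a query on all pairs $(x_i,a)$, with weights $w_a(x_i)$ and labels
$$g_0(x_i,a)+\frac{(r_i-Z_i(\bar g_\nu))(\mathbb 1\{a_i=a\}-p_a(x_i))}{\lambda w_a(x_i)}.$$
Since $|Z_i(g)|\le2$, the convex function $\mathcal J$ has second derivative at most $32$ along every chord of the simplex. Frank–Wolfe with step sizes $2/(k+2)$ therefore has error $O(1/k)$ after $k$ steps (Jaggi, 2013, Theorem 1). Using one call to initialize, we obtain $\mathcal J(\nu)\le\mathcal J(\delta_{g^*})+C\kappa$.

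**Concentration.** Put $\xi_i=r_i-Z_i(g^*)$ and
$$U_i(g,g')=Z_i(g-g^*)\big(Z_i(g'-g^*)-2\xi_i\big).$$
The conditional mean of $\xi_i$ given $(x_i,a_i)$ depends only on $x_i$, so $\mathbb E[\xi_iZ_i(g-g^*)]=0$. Consequently, for independent $g,g'\sim\nu$, the average of $\frac1n\sum_iU_i(g,g')$ is $\widehat{\mathcal R}(\bar g_\nu)-\widehat{\mathcal R}(g^*)$, and the average of $\mathbb EU_i(g,g')$ is $\mathcal E_p(\bar g_\nu)$.

We have $|U_i|\le40$ and $\mathbb EU_i^2\le100\,\mathcal E_p(g)$. By Bernstein's inequality and a union bound, with probability at least $1-T^{-2}$, all $g,g'\in\mathcal G$ satisfy
$$\Big|\frac1n\sum_iU_i-\mathbb EU_1\Big|\le C\Big(\sqrt{\kappa\,\mathcal E_p(g)}+\kappa\Big),\qquad \|g-g_0\|_p^2\le2\|g-g_0\|_n^2+C\kappa,$$
and also $\|g^*-g_0\|_n^2\le C\rho^2$.

**Conclusion.** Let $S=\mathbb E_\nu\|g-g_0\|_n^2$. Since $\mathcal E_p(g)\le4\|g-g_0\|_p^2+4\rho^2$, the bounds above and Jensen's inequality give
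$$\mathcal E_p(\hat g)+\lambda S\le C\Big(\lambda\rho^2+\sqrt{\kappa S}+\rho\sqrt\kappa+\kappa\Big).$$
Now use $C\sqrt{\kappa S}\le\lambda S+C^2\kappa/(4\lambda)$ and $\lambda\rho^2=\kappa/\lambda=\rho\sqrt\kappa\ge\kappa$. ∎

### A.2 Proof of Proposition 2

We use two facts about a pair $\{a,b\}$.

First, every tie in $\mathcal V$ is a limit of points of $\mathcal V$ with $v_a>v_b$, and of points with $v_a<v_b$. To see this, perturb the tie and apply $\mathsf n$.

Second, suppose a difference of tests vanishes on the whole hyperplane $v_a=v_b$. Then it equals
$$f(v_a)-f(v_b)=(v_a-v_b)\,f'\big((v_a+v_b)/2\big) \tag{2}$$
for some polynomial $f$ of degree at most two. If it is itself a test, then $f$ is affine, so the test is a multiple of $v_a-v_b$. By the first fact, such a test is nonnegative on $\mathcal V$ only if it is zero.

**Lemma 1.** *If $K=3$ and a test $G$ that is not the zero polynomial vanishes on $\mathcal V$, then some pair is masked.*

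*Proof.* Write $G=\sum_aG_a(v_a)$ with $G_a(0)=0$. For $\{a,b,c\}=\{1,2,3\}$, let $\Gamma_c$ be the set of $(s,t)$ such that the vector with $v_a=v_b=s$ and $v_c=t$ lies in $\mathcal V$. This is a connected curve through the origin, parametrized by $s-t\in(-r_0,r_0)$.

*Case 1: some curve, say $\Gamma_3$, lies in neither coordinate axis.* For a test $F$, write $\bar F(s,t)=F(s,s,t)$. If $\bar F$ is nonzero and vanishes on $\Gamma_3$, it must involve both variables, since otherwise $\Gamma_3$ would lie in an axis.

Such an $\bar F$ is irreducible over $\mathbb R$. Indeed, suppose it is a product of two nonconstant affine factors. Its quadratic part $\alpha s^2+\alpha't^2$, with $\alpha,\alpha'\ge0$, then factors, which forces $\alpha\alpha'=0$. Both factors would then involve the same single variable.

We have $\bar G\ne0$, because a nonzero multiple of $v_1-v_2$ does not vanish on $\mathcal V$. Irreducible polynomials in two variables with infinitely many common zeros are proportional. Hence any test $F$ that vanishes on the ties of $\{1,2\}$ satisfies $\bar F=\lambda\bar G$ for some real $\lambda$.

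On $\mathcal V$, the test $F$ agrees with $F-\lambda G$, which has the form (2). If $F\ge0$ on $\mathcal V$, the first fact gives $f'(s)=0$ along $\Gamma_3$. Since $s$ is not constant there and $f'$ is affine, $f'\equiv0$. Thus $\{1,2\}$ is masked.

*Case 2: every $\Gamma_c$ lies in an axis.* If $s\equiv0$ on $\Gamma_c$, then $G_c\equiv0$. If $t\equiv0$, then $G_a+G_b\equiv0$. So each $G_c$ equals either $0$ or $G_1+G_2+G_3$. Since $G\neq0$, exactly one of them is nonzero, say $G_3$.

By connectedness, $v_3=0$ on $\mathcal V$. A test that vanishes on the ties $(s,s,0)$ then agrees on $\mathcal V$ with a multiple of $v_1-v_2$. Again $\{1,2\}$ is masked. ∎

Now let $K=4$. If a nonzero test in three variables vanishes on the set $\mathcal V$ of $\psi$, Lemma 1 gives a masked pair for $\psi$. Otherwise, take any test $F$ that vanishes on the ties of $\{3,4\}$ under $\phi$. The test $F(v_1,v_2,v_3,v_3)$ vanishes on the set $\mathcal V$ of $\psi$, so it is the zero polynomial. By the second fact, $\{3,4\}$ is masked for $\phi$.

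For a linear normalization of three actions, apply Lemma 1 with $G=\phi$. For the maximum, $\Gamma_3$ contains a segment of each axis. A separable quadratic that vanishes on both segments is zero, so the second fact shows that $\{1,2\}$ is masked. ∎

## B ALGORITHM ANALYSIS

We may assume $\Lambda\le T$, since regret is at most $T$.

### B.1 Definitions

We suppress the context $x$, and expectations in B.1–B.3 are over $x$ only. Let $d_a=\max_cg^*_c-g^*_a\in[0,1]$ be the true gaps. For a vector $b$, define
$$\omega(b)=\max_a\big(|b_a-d_a|-d_a/2\big).$$
This function is convex and nonnegative, and it satisfies
$$b_a\le\tfrac32d_a+\omega(b),\qquad d_a\le2b_a+2\omega(b). \tag{3}$$
Put $\omega_m=\omega(b_m)$ and $\hat\omega_m=\omega(\hat d_m)$.

For epoch $m$, let $\Delta_a=\langle e_a-p_m,\hat g_{m+1}-g^*\rangle$ and $V=\sum_ap_{m,a}\Delta_a^2$. Then $\mathbb EV=\mathcal E_{p_m}(\hat g_{m+1})$, and $\hat g_{m+1}$ differs from $g^*+\Delta$ by a multiple of $\mathbf 1$.

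Every action has $p_{m,a}\ge1/(K+\gamma_mb_{m,a})$. Under all three rules, $\gamma_m\le\gamma_{m+1}\le\sqrt2\gamma_m$ and $\gamma_1\le\sqrt{2K}$. In particular, $\omega_1\le1/2\le30K/\gamma_1$.

### B.2 Per-epoch Properties

**Lemma 2.** *Suppose $\mathbb E\omega_m\le30K/\gamma_m$. Then the expected regret per round in epoch $m$ is at most $122K/\gamma_m$. If also $\mathbb EV\le K/\gamma_m^2$, then*
$$\mathbb E\hat\omega_{m+1}\le12K/\gamma_m,\qquad\mathbb E\omega_{m+1}\le30K/\gamma_{m+1}.$$

*Proof.* Write $\gamma=\gamma_m$. We have
$$\sum_ap_{m,a}b_{m,a}\le K/\gamma+\min_ab_{m,a}\le K/\gamma+\omega_m.$$
By (3), $\sum_ap_{m,a}d_a\le2K/\gamma+4\omega_m$, which proves the first claim.

Next, with $z=4\gamma V+(K/\gamma+\omega_m)/16$,
$$|\Delta_a|\le\sqrt{V(K+\gamma b_{m,a})}\le4\gamma V+\tfrac1{16}(K/\gamma+b_{m,a})\le\tfrac3{32}d_a+z .$$
The estimated gaps are $\hat d_{m+1,a}=d_a-\Delta_a+\max_c(\Delta_c-d_c)$, and this maximum lies in $[-z,z]$. Hence $\hat\omega_{m+1}\le2z$, whose expectation is at most $12K/\gamma$. By convexity, $\mathbb E\omega_{m+1}\le21K/\gamma\le30K/\gamma_{m+1}$. ∎

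### B.3 Bounding Anchor Error

Since $\phi(g^*)=0$,
$$\mathsf n(\hat g_{m+1})-g^*=\Delta-\eta\mathbf 1,\qquad \eta=\phi(g^*+\Delta)-\phi(g^*),\qquad|\eta|\le L\|\Delta\|_\infty. \tag{4}$$
Clipping can only reduce the distance to $g^*$.

**Lemma 3.** *Let $K=2$, or let $K=3$ and $\phi$ be the median. Under both hypotheses of Lemma 2,*
$$\|\mathsf n(\hat g_{m+1})-g^*\|_{p_{m+1}}^2\le C_1/\gamma_m^2,$$
*where $C_1$ depends only on $L$.*

*Proof.* Write $b=b_{m+1}$, $\hat g=\hat g_{m+1}$, $\hat d=\hat d_{m+1}$, $\omega=\omega_{m+1}$, $\hat\omega=\hat\omega_{m+1}$ and $u_a=1/(K+\gamma_{m+1}b_a)$. Label the actions at $x$ so that $b_1\le\dots\le b_K$ and action 1 receives the remaining mass.

Because $b\ge b_m/2$, we have $u_a\le2p_{m,a}$, and hence $u_a\Delta_a^2\le2V$. The weights of $p_{m+1}$ satisfy $w_a\le2u_a$ and $\sum_aw_a\le4u_2$. Therefore
$$\sum_aw_a(\Delta_a-\eta)^2\le8V+8u_2\eta^2 .$$
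It remains to bound $u_2\eta^2$.

If $K=2$, then (4) gives $u_2\eta^2\le2L^2V$. If $K=3$ and $b_3\le9b_2$, then $u_2\le9u_3$ and $u_2\eta^2\le18V$.

Suppose $b_3>9b_2$. The median equals $\min(v_1,v_2)+s(v)$, where
$$s(v)=\min\big\{|v_1-v_2|,\ (v_3-\min(v_1,v_2))_+\big\}.$$
With $\bar\Delta=\max(|\Delta_1|,|\Delta_2|)$, it follows that $|\eta|\le\bar\Delta+\max\{s(\hat g),s(g^*)\}$. We bound $s$ in two ways.

- Since $\hat d\le2b$, the first term in $s$ gives $s(\hat g)\le2b_2$ and $s(g^*)\le2b_2+2\bar\Delta$.
- By (3), $\max(d_1,d_2)\le2b_2+2\omega$, $d_3\ge6b_2-\omega$ and $\hat d_3\ge d_3/2-\hat\omega$. The second term in $s$ then gives $s(g^*)\le3\omega$ and $s(\hat g)\le\omega+\hat\omega$.

Together these yield $|\eta|\le3\bar\Delta+\min\{2b_2,\,3\omega+\hat\omega\}$. Using $u_2b_2\le1/\gamma_{m+1}$,
$$u_2\eta^2\le36V+4(3\omega+\hat\omega)/\gamma_{m+1}.$$
Take expectations and apply Lemma 2. ∎

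### B.4 Proof of the Upper Bounds in Theorem 1

Call an anchor *valid* if $\|g_{0,m}-g^*\|_{p_m}\le\rho_m$. For a valid anchor, Proposition 1 gives $\mathbb EV\le C_0\rho_m2^{-m/2}=K/\gamma_m^2$, except with probability $T^{-2}$. These failures contribute $O(1)$ to the expected regret, so we exclude them.

Put $H=T/\Lambda$. The last epoch has $2^m=O(H)$. If all anchors are valid, Lemma 2 bounds the regret of the algorithm by a constant times
$$\Lambda\sum_{m:\,2^m=O(H)}2^{3m/4}\sqrt{\rho_m}. \tag{5}$$

**Rule (a).** Since $\sum_aw_a\le1$, the zero anchor is valid. Then (5) is $O(\Lambda H^{3/4})$.

**Rule (b).** Take $A=2(1+L)^2KC_0$. We claim that the warm-up anchors satisfy
$$\mathbb E_x\|g_{0,j}-g^*\|_\infty^2\le A^22^{-j},$$
which implies validity for every kernel. The claim is clear for $j=1$. Under the uniform kernel, $\|\Delta\|_\infty^2\le KV$. By (4) and Proposition 1, the next anchor therefore has error at most $(1+L)^2KC_0A2^{-j}=A^22^{-(j+1)}$.

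The fixed anchor is thus valid after the restart. Adding the warm-up to (5), the regret is
$$O\big(\Lambda(2^{j_0}+2^{-j_0/4}H^{3/4}+H^{1/2})\big)=O(\Lambda H^{3/5}).$$

**Rule (c).** Take $A=\max(2,C_0C_1)$. The first anchor is valid. If the anchors through epoch $m$ are valid, Lemmas 2 and 3 bound the next squared error by
$$C_1/\gamma_m^2=C_1C_0A2^{-m}/K\le\rho_{m+1}^2.$$
So all anchors are valid, and (5) is $O(\Lambda H^{1/2})$.

Finally, $\Lambda\le2\log N$ in the range of Theorem 1. ∎

## C LOWER BOUNDS

Copying an action turns an instance into one with more actions, and any learner for the larger instance can be simulated on the smaller one. By Proposition 2, it therefore suffices to treat two settings.

- **For (b):** a normalization with a masked pair, which we label $\{1,2\}$.
- **For (a):** $K=2$, with $\mathcal V$ redefined as $(-1/8,1/8)^2$. A test that vanishes on the diagonal is a multiple of $v_1-v_2$, so $\{1,2\}$ is masked here too.

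In this appendix, constants depend only on $K$ and $\phi$, and $C$ may change from line to line.

### C.1 Matching Moments

Let $\Phi(v)=(v_1,\dots,v_K,v_1^2,\dots,v_K^2)$, and write $\Phi(\mu)=\int\Phi\,d\mu$ for a measure $\mu$. Write $y\preceq y'$ if the first $K$ coordinates agree and each of the others is no larger in $y$. For probability measures, $\Phi(\mu)\preceq\Phi(\mu')$ implies that every test has mean under $\mu$ at most its mean under $\mu'$.

Let $Y$ be the span of $\{\Phi(v)-\Phi(v'):v,v'\in\mathcal V\}$.

**Lemma 4.** *There are a probability measure $\tilde\mu$ with finite support $S_0\subset\mathcal V$, and a probability measure $\mu$ on $S_0\cap\{v_1=v_2\}$, with the following property. For every $y\in Y$ with $\|y\|\le1/C$, some signed measure $\sigma_y$ on $S_0$ has total mass zero and satisfies*
$$\|\sigma_y\|_1\le C\|y\|,\qquad\Phi(\tilde\mu+\sigma_y)\preceq\Phi(\mu)+y .$$

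*Proof.* Let $I$ be the set of actions $a$ for which some test vanishing on $\mathcal V$ has $\alpha_a>0$. Summing such tests gives a test $F_0$ that vanishes on $\mathcal V$ and has $\alpha_a>0$ exactly for $a\in I$. Define
$$W=\operatorname{conv}\Phi(\mathcal V)+\operatorname{cone}\{e_{K+a}:a\notin I\},\qquad W_0=\operatorname{conv}\Phi(\mathcal V\cap\{v_1=v_2\}).$$

We claim that $W_0$ meets the relative interior of $W$. If not, separation within the affine hull of $W$ gives an affine function that is nonconstant and nonnegative on $W$, and zero on $W_0$. Composing it with $\Phi$ gives a separable quadratic $F$ that is nonnegative on $\mathcal V$, vanishes on the ties, and has $\alpha_a\ge0$ for $a\notin I$.

For large $\lambda$, the polynomial $F+\lambda F_0$ is a test, so it vanishes on $\mathcal V$ by masking. The definition of $I$ then forces the coefficients $\alpha_a$ of $F$ to be zero for $a\notin I$. Hence the affine function vanishes on $W$, a contradiction.

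Choose a finitely supported $\mu$ on the ties with $\Phi(\mu)$ in the relative interior of $W$. Choose a basis $y_1,\dots,y_k$ of $Y$ small enough that $\Phi(\mu)\pm y_i\in W$. There are then finitely supported probability measures $\mu_i^\pm$ on $\mathcal V$ with $\Phi(\mu_i^\pm)\preceq\Phi(\mu)\pm y_i$.

Let $\tilde\mu$ be the average of $\mu$ and the $2k$ measures $\mu_i^\pm$. For $y=\sum_i\lambda_iy_i$, put $\sigma_y=\sum_i\lambda_i(\mu_i^+-\mu_i^-)/2$. For small $y$, the measure $\tilde\mu+\sigma_y$ is still a convex combination of these $2k+1$ measures, which gives the required inequality. ∎

### C.2 Hard Instances

Fix $0<q\le1/2$ and $\epsilon>0$ with $\epsilon^2\le c_0q$, where $c_0$ is a sufficiently small constant. Define
$$v^\pm=\mathsf n(\pm\epsilon/2,\ \mp\epsilon/2,\ -r_0/2,\dots,-r_0/2)$$
for (b), and $v^\pm=(\pm\epsilon/2,\mp\epsilon/2)$ for (a). For small $c_0$, these points lie in $\mathcal V\setminus S_0$, and $\|\Phi(v^+)-\Phi(v^-)\|\le C\epsilon$. On $S=S_0\cup\{v^+,v^-\}$, let
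$$P=\tfrac{1-q}2(\delta_{v^+}+\delta_{v^-})+q\mu,\qquad\tilde P=\tfrac{1-q}2(\delta_{v^+}+\delta_{v^-})+q\tilde\mu .$$

Contexts are uniform on $[M]$, where $M=10T^2$. The vectors $g^*(x)$ are drawn independently from $P$. Rewards are Bernoulli with means
$$f^*(x,a)=\tfrac12+g^*(x,a)-\tfrac12\big(g^*(x,1)+g^*(x,2)\big)\in[\tfrac14,\tfrac34].$$

Let $P_x$ be the posterior law of $g^*(x)$ after at most one observation at $x$. We assign it a cost $\zeta_x$.

- If there is no observation, then $P_x=P$. Set $\zeta_x=0$.
- If action 1 or 2 was played, the likelihoods are proportional to $1\pm\epsilon$ at $v^\pm$, in some order, and to $1$ at the ties. So $P_x=P+\theta(\delta_{v^+}-\delta_{v^-})$ with $|\theta|\le\epsilon/2$. Set $\zeta_x=\epsilon^4/q$.
- If another action was played, then $P/3\le P_x\le3P$ and $P_x(v^+)=P_x(v^-)$. Set $\zeta_x=q$.

In all three cases, every atom of $P_x$ and of $\tilde P$ has mass at least $q/C$, and
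$$P_x\le C\tilde P,\qquad\chi^2(P_x\|\tilde P)\le C(q+\epsilon^2)\le Cq. \tag{6}$$

### C.3 Decoys Imitate the Posterior

**Lemma 5.** *For every probability measure $P'\ll P_x$, there is a probability measure $P''$ on $S$ with*
$$\Phi(P'')\preceq\Phi(P'),\qquad\mathrm{KL}(P''\|\tilde P)\le C\big(\mathrm{KL}(P'\|P_x)+\zeta_x\big).$$

*Proof.* Let $k=\mathrm{KL}(P'\|P_x)$, and let $c_1$ be a small constant.

Suppose first that $k\ge c_1q$, or that an action outside $\{1,2\}$ was played. Take $P''=P'$. The Donsker–Varadhan inequality and (6) give
$$\mathrm{KL}(P'\|\tilde P)=k+\mathbb E_{P'}\log\frac{P_x}{\tilde P}\le2k+\log\mathbb E_{P_x}\frac{P_x}{\tilde P}\le2k+Cq,$$
which suffices.

Otherwise $P_x=P+\theta(\delta_{v^+}-\delta_{v^-})$, possibly with $\theta=0$, and $k<c_1q$. Put $y=(\theta/q)(\Phi(v^+)-\Phi(v^-))$. Then $\|y\|\le Cc_0$, so Lemma 4 applies. Define
$$P''=\tilde P+q\sigma_y+(P'-P_x).$$
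This signed measure has mass one. Since $\Phi(\tilde P+q\sigma_y)\preceq\Phi(P_x)$, we have $\Phi(P'')\preceq\Phi(P')$.

Next, $\sum_v(\sqrt{P'(v)}-\sqrt{P_x(v)})^2\le k<c_1q$. The lower bound on the atoms of $P_x$ therefore gives $P'\le4P_x$, and so $\chi^2(P'\|P_x)\le9k$. Using (6),
$$\sum_{v\in S}\frac{(P''(v)-\tilde P(v))^2}{\tilde P(v)}\le C\big(k+q\|\sigma_y\|_1^2\big)\le C(k+\zeta_x).$$
The right side is at most $C(c_1+c_0^2)q$, which is below $\min_v\tilde P(v)$ for small $c_0$ and $c_1$. Thus $|P''-\tilde P|\le\tilde P$, and $P''$ is a probability measure. Finally, $\mathrm{KL}\le\chi^2$. ∎

Call $\mathcal H\subset S^M$ a *query set* if $\mathcal H=\{g:\sum_xF_x(g(x))<z\}$ for some tests $F_x$ and some real $z$. Put $\Pi=\bigotimes_xP_x$ and $\tilde\Pi=\tilde P^{\otimes M}$.

We use the following inequality of Feige (2006, Theorem 1). If $X_i$ are independent and nonnegative with means at most one, then
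$$\Pr\Big(\sum_iX_i<\sum_i\mathbb EX_i+1\Big)\ge\frac1{13}.$$

**Lemma 6.** *There is a constant $C_2$ such that every query set with $\Pi(\mathcal H)>0$ satisfies*
$$\log\frac1{\tilde\Pi(\mathcal H)}\le C_2\Big(\log\frac1{\Pi(\mathcal H)}+\sum_x\zeta_x+\log\frac1q\Big).$$

*Proof.* Let $P'_x$ be the marginals of $\Pi(\cdot\mid\mathcal H)$. Since $\Pi$ is a product measure,
$$\sum_x\mathrm{KL}(P_x'\|P_x)\le\log\frac1{\Pi(\mathcal H)}.$$
Lemma 5 gives measures $P_x''$ with $\sum_x\mathbb E_{P_x''}F_x\le\sum_x\mathbb E_{P_x'}F_x<z$.

Under $\bigotimes_xP''_x$, the variables $X_x=F_x(g(x))-\min_SF_x$ are independent and nonnegative. Let $x_0$ index the one with the largest mean. Replace $P''_{x_0}$ by a point mass at a minimizer of $F_{x_0}$ on $S$, and call the resulting product measure $\Pi''$.

Apply Feige's inequality to the remaining variables, divided by the original mean of $X_{x_0}$. It gives $\Pi''(\mathcal H)\ge1/13$. If that mean is zero, then $\Pi''(\mathcal H)=1$. By data processing,
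$$\frac1{13}\log\frac1{\tilde\Pi(\mathcal H)}-\log2\le\mathrm{KL}(\Pi''\|\tilde\Pi)\le\sum_x\mathrm{KL}(P_x''\|\tilde P)+\log\frac Cq .$$
Lemma 5 and $q\le1/2$ complete the proof. ∎

### C.4 Proof of the Lower Bounds in Theorem 1

**Parameters.** Let $\kappa=(\log N)/T\le1$. Take $q=1/2$ for (a) and $q=\kappa^{3/5}/2$ for (b). For a small constant $c_2$, set
$$\epsilon=(c_2q\kappa)^{1/4},\qquad B=(c_2\log N)/q .$$
Since $\kappa\le2q$, the condition $\epsilon^2\le c_0q$ holds. Also $1/q\le2T$.

**The class.** Query sets are preimages of halfspaces in $\mathbb R^{2KM}$, so their VC dimension is at most $2KM+1$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), a family of VC dimension $d$ has a set of $O((d/\varepsilon)\log(1/\varepsilon))$ points that meets every member of probability at least $\varepsilon$.

Hence some $\mathcal G_0\subset S^M$ of size $O(M\sqrt N\log N)$ meets every query set with $\tilde\Pi(\mathcal H)\ge N^{-1/2}$. This size is below $N$ in the range of the theorem.

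Let $\mathcal G=\mathcal G_0\cup\{g^*\}$, which is $\phi$-normalized in case (b). The oracle returns the first minimizer over $\mathcal G_0$ unless $g^*$ is strictly better. We may reveal $\mathcal G_0$ to the learner and, by conditioning on its random seed, assume that the learner is deterministic.

**The oracle reveals nothing.** Couple the real run with a *null run* in which the oracle minimizes over $\mathcal G_0$ alone. In the null run, the oracle's answers carry no information about $g^*$. Assign each query to the round of the next action.

Call round $t$ of the null run *active* if $x_1,\dots,x_t$ are distinct and at most $B$ earlier actions lie outside $\{1,2\}$. In an active round, the posterior of $g^*$ is a product $\Pi$ as in Lemma 6, and
$$\sum_x\zeta_x\le T\epsilon^4/q+Bq=2c_2\log N .$$

For a query made in such a round, let $\mathcal H$ be the set of functions in $S^M$ that strictly beat every member of $\mathcal G_0$. This is a query set disjoint from $\mathcal G_0$, so $\tilde\Pi(\mathcal H)<N^{-1/2}$. If $c_2$ is small and the constant in $N\ge T^C$ is large, Lemma 6 gives
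$$\Pi(\mathcal H)\le N^{-1/(4C_2)}.$$
Take $c=1/(8C_2)$. By a union bound over $Q\le N^c$ queries, the two runs agree throughout the active rounds, except with probability $N^{-c}\le T^{-2}$.

**Regret.** In an active round of the null run, $g^*(x_t)$ has conditional law $P$. Actions 1 and 2 therefore have conditional expected regret at least $\epsilon/4$. Every other action has conditional expected regret at least $r_0/4\ge\epsilon/4$.

With probability at least $19/20$, all $T$ contexts are distinct. On this event, either all rounds are active, or the active rounds contain more than $B$ actions outside $\{1,2\}$. The expected regret of the real run, averaged over $g^*$, is thus at least
$$\tfrac15\min\{T\epsilon,\ Br_0\}-1/T .$$
In case (b), both terms of the minimum have order $T\kappa^{2/5}$. In case (a), there are no other actions, so the bound is $T\epsilon/5-1/T$, which has order $T\kappa^{1/4}$. Some fixed $g^*$ attains at least the average, which proves the lower bounds in (a) and (b).

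**Part (c).** This is the standard statistical lower bound (Agarwal et al., 2012), which holds even when $\mathcal G$ is known. Take $\lfloor\log_2N\rfloor$ equally likely contexts. At each one, independently give actions 1 and 2 Bernoulli means $(1\pm\epsilon)/2$ in a random order, with $\epsilon$ a small multiple of $\sqrt\kappa$. Give the third action, if present, mean $1/2$. Normalizing these at most $N$ models leaves the bandit problem unchanged, and Assouad's lemma gives regret $\Omega(T\epsilon)=\Omega(\sqrt{T\log N})$. ∎
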